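# Graph as Two Point Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph-to-set method of Wang, Li and Zhang (2024) turns a graph into a point set without loss and encodes it with Point Set Transformer (PST). We show that what PST can read from this point set depends sharply on its number of attention heads. For infinitely many $n$, we construct $n^{(1/8-o(1))n}$ pairwise non-isomorphic simple graphs on $n$ nodes. A PST with one scalar attention score per node pair, of any depth and width, gives the same representation to every node of every one of them. This remains true with many heads if the vector channels of different heads are never mixed or paired. In contrast, a five-layer PST with two heads and two channels identifies each of these graphs among all $n$-node graphs and separates its $n/2$ node orbits. With enough layers, two heads match the 2-FWL test, and no number of heads exceeds it. The negative results assume the usual adjacency or Laplacian inputs. The positive ones use a shifted Laplacian, exact arithmetic, and weights depending on $n$. The core of the proof is a Jordan scheme with five classes, the fewest possible, whose coherent closure is the full matrix algebra.

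## 1 Introduction

A graph can be stored in the inner products of its node coordinates. Wang et al. (2024) make this into a learning method: they factorize a graph matrix, discard the edges, and pass the resulting points to an orthogonally equivariant Transformer, PST. The conversion is lossless, so any limit on expressivity comes from the encoder.

Encoders of spectral coordinates are of two kinds. The first keeps the coordinates fixed and uses their inner products as pair features. Such models are strictly weaker than the 2-dimensional folklore Weisfeiler–Leman test, 2-FWL (Zhang et al., 2024). The second moves the coordinates at every layer and thus creates new pair features. PST is of this kind. Wang et al. show that it counts the same cycles as 2-FWL. They also show that one layer beats any fixed number of 2-FWL rounds on suitable graphs (their Theorem B.3).

This paper asks how far that comparison can be improved. We find that it matters whether the encoder moves one point set or two. An attention matrix $Y$ shared by all channels changes a Gram matrix $\Gamma$ into $Y\Gamma Y^T$, which is symmetric if $\Gamma$ is. Two heads can move two copies of the points differently, which produces $Y_1\Gamma Y_2^T$. We build graphs whose identity, and the identity of each node up to symmetry, is stored in a commutator that the first operation never reveals.

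| Encoder | Distinct node outputs on one of our graphs | Distinct outputs on the family |
|---|---|---|
| One head, any depth and width | $1$ | $1$ |
| Two heads, two channels, five layers | $n/2$ | $n^{(1/8-o(1))n}$ |

**Differences from known Jordan schemes.** Our graphs come from Jordan schemes, which are colorings of node pairs that are stable under the product $XY+YX$. Klin et al. (2019) and Muzychuk et al. (2019) found the first ones that do not come from a coherent algebra, and we use their block construction. Our results go further in two ways.

- Their results show that 2-FWL can refine a Jordan scheme beyond orienting its classes. We show that it can refine five classes into singletons, the largest gap possible. The new ingredient is a nonlinear orthogonal array whose commutator labels every point.
- We realize the gap on simple uncolored graphs and relate it to the number of attention heads.

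In summary, PST can be brought up to 2-FWL and no further. Two heads and two channels achieve this, and no depth or width can replace the second head.

## 2 Preliminary

Graphs are simple and undirected, have $n\ge2$ nodes, and carry no node features. We write $A$ for the adjacency matrix, $D$ for the degree matrix, $J$ for the all-ones matrix, and $\{\!\{\cdot\}\!\}$ for multisets. MLPs are assumed able to interpolate any function on a finite set.

**Coordinates.** The decomposed matrix is
$$Z=\alpha(D)+c\,\beta(D)A\beta(D),$$
where $c$ is a constant and $\alpha,\beta$ act on diagonal entries. This covers $A$, $D\pm A$, their normalized versions, and the shifted Laplacian $I+D-A$.

Let $\Lambda\in\mathbb R^r$ list the nonzero eigenvalues of $Z$, with orthonormal eigenvectors $U\in\mathbb R^{n\times r}$. The parameterized symmetric rank decomposition (PSRD) of Wang et al. has channels $V^a=U\operatorname{diag}(f_a(\Lambda))$ for $a=1,\dots,d$, where each $f_a$ is permutation-equivariant. Node $i$ receives $v_i\in\mathbb R^{r\times d}$, whose $a$-th column is row $i$ of $V^a$.

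We write $\Gamma^{ab}=V^a(V^b)^T$. Equivariance gives equal eigenvalues equal values under $f_a$. Hence each initial $\Gamma^{ab}$ is a polynomial in $Z$, and the polynomial depends only on the spectrum.

**Point Set Transformer.** All nodes start with the same scalar feature $s_i\in\mathbb R^d$. A layer consists of a mixer and an attention step:
$$
\begin{aligned}
s_i'&=\mathrm{MLP}_1\big(s_i\,\Vert\,\mathrm{diagonal}(W_1v_i^Tv_iW_2^T)\big),\\
v_i'&=v_i\big(\operatorname{diag}(\mathrm{MLP}_2(s_i))W_3+W_4\big),\\
\mathrm{Atten}_{ij}&=\mathrm{MLP}\big((W_q^ss_i\odot W_k^ss_j)\,\Vert\,\mathrm{diagonal}(W_q^vv_i^Tv_jW_k^v)\big),\\
s_i&\leftarrow\textstyle\sum_j\mathrm{Atten}_{ij}s_j',\qquad v_i\leftarrow\sum_j\mathrm{Atten}_{ij}v_j'.
\end{aligned}
$$
The final scalars are the node outputs, and pooling them gives the graph output.

A *one-head PST* follows these equations, from Section 4 of Wang et al., with $\mathrm{Atten}_{ij}\in\mathbb R$. An *$h$-head PST* has $\mathrm{Atten}_{ij}\in\mathbb R^h$, and each channel uses one assigned entry.

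**Refinement.** Given a coloring $c_0$ of ordered node pairs, define
$$c_{t+1}(i,j)=\big(c_t(i,j),\ \{\!\{(c_t(i,k),c_t(k,j))\mid k\}\!\}\big).\tag{1}$$
2-FWL starts from $c_0(i,j)=(\delta_{ij},A_{ij})$ and compares color histograms.

A *coherent algebra* is a space of matrices that contains $I$ and $J$ and is closed under transposition, matrix products and entrywise products. The *coherent closure* of a coloring is the smallest coherent algebra containing the indicator matrices of its colors. It contains the indicator matrices of all colors produced by (1).

**Definition 2.1.** A *Jordan scheme* is a list of nonzero symmetric $0/1$ matrices $E_0=I,E_1,\dots,E_m$, called *classes*, with sum $J$ and
$$E_aE_b+E_bE_a=\textstyle\sum_c p_{ab}^cE_c .$$
The numbers $p_{ab}^c$ are its *parameters*.

## 3 Point Set as Jordan Scheme

In this section, we define a class of encoders that contains one-head PST. We then show that on a Jordan scheme these encoders see only the parameters. All proofs are in Appendix A.

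### 3.1 Head-Separated Encoders

**Definition 3.1.** In a *head-separated encoder*, node $i$ holds a vector of scalars $s_i$ and finitely many *streams* $v_i^{(k)}\in\mathbb R^{r\times d_k}$. Each stream starts as a PSRD, and $s_i$ starts as a function of the spectrum of $Z$. Let
$$z_{ij}=\Big(\delta_{ij},\,A_{ij},\,s_i,\,s_j,\,\big((v_i^{(k)})^Tv_j^{(k)}\big)_k\Big).$$
The encoder performs finitely many steps of the form
$$s_i\leftarrow\Phi(\{\!\{z_{ij}\mid j\}\!\}),\qquad v_i^{(k)}\leftarrow\sum_j a_k(z_{ij})\,v_j^{(k)}\,W_k(s_j).$$
Here $a_k$ is real-valued and $W_k$ is matrix-valued. The functions $\Phi,a_k,W_k$ are otherwise arbitrary and may change between steps.

Each stream has its own attention, and streams communicate freely through scalars. The definition excludes sums and inner products of vectors from different streams. It covers the following models.

- **One-head PST.** Use one stream, with a preliminary step that copies $v_i^Tv_i$ into $s_i$. Softmax denominators can also be stored in $s_i$. A residual connection around either sublayer adds $I$ to $W_1(s_j)$ or $\delta_{ij}$ to $a_1$.
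- **Single-channel EGNN** (Satorras et al., 2021). Use one stream with one channel, and store the row sums of the message weights in $s_i$.
- **Spectral invariant networks** (Zhang et al., 2024). Use one motionless stream per eigenspace. Letting these streams move gives the direct extension of equiEPNN (Hordan et al., 2025) to repeated eigenvalues.

### 3.2 Collapse of Representations

**Theorem 3.2.** *Let $(E_a)$ and $(E_a')$ be Jordan schemes on $n$ points with the same parameters. Let $A=\sum_{a\in\mathcal I}E_a$ and $A'=\sum_{a\in\mathcal I}E_a'$, where $0\notin\mathcal I$. Every head-separated encoder gives the same output to all $2n$ nodes of these two graphs.*

Intuitively, every attention matrix $Y$ lies in the span of the classes, and $Y\Gamma Y$ can be written using symmetrized products alone. It remains to find out how much structure a Jordan scheme can hide.

## 4 Hard Graphs

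### 4.1 From Arrays to Graphs

**Definition 4.1.** Let $N\ge4$, and let $B$ be a set of size $M=2N+1$. An *array* on $B$ is a list of *columns* $\ell_1,\dots,\ell_N:B\to\mathbb Z_3$, any two of which are jointly uniform on $\mathbb Z_3^2$. Its *twist* is the skew-symmetric matrix
$$K(u,v)=\sum_{t=1}^N\chi\big(\ell_t(u)-\ell_t(v)\big),\qquad \chi(0)=0,\quad\chi(1)=1,\quad\chi(2)=-1.$$

A *wiring* $\sigma$ gives each $x\in\{0,\dots,N\}$ a bijection $\sigma_x:\{0,\dots,N\}\setminus\{x\}\to\{1,\dots,N\}$. Let $\Omega=\{0,\dots,N\}\times B$, and call $\{x\}\times B$ *block* $x$. The matrix $C$ joins distinct points of the same block. For $a\in\mathbb Z_3$, the matrix $R_a$ joins $(x,u)$ and $(y,v)$ when
$$x\ne y\quad\text{and}\quad\ell_{\sigma_x(y)}(u)+\ell_{\sigma_y(x)}(v)=a.$$
This is the construction of Muzychuk et al. (2019, Section 4), written for an arbitrary array.

**Proposition 4.2.** *The matrices $I,C,R_0,R_1,R_2$ form a Jordan scheme whose parameters depend only on $N$. Moreover,*
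$$R_1R_0-R_0R_1=\tfrac M3\,I_{N+1}\otimes K.\tag{2}$$

To remove the edge colors, we double the points. Let $\mathcal G_\sigma$ be the simple graph on $\Omega\times\mathbb Z_2$ with
$$A=R_0\otimes J_2+R_1\otimes I_2.$$
It has $n=M(M+1)$ nodes.

Consider the ten matrices $E\otimes I_2$ and $E\otimes(J_2-I_2)$, where $E$ is one of the five classes. The second factors commute and are closed under multiplication. These matrices therefore form a Jordan scheme, the *doubled scheme*, whose parameters depend only on $N$. Since $A$ is a fixed sum of three of them, Theorem 3.2 applies to any two wirings.

### 4.2 Separating Arrays

Equation (2) exposes the twist to any encoder that can form ordinary matrix products. We want the twist to name every point of a block.

**Definition 4.3.** An array is *separating* if the multisets $\{\!\{K(u,v)\mid v\in B\}\!\}$, for $u\in B$, are pairwise distinct.

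An array of linear functionals is never separating, because its twist depends only on $u-v$. We use nonlinear arrays instead.

**Theorem 4.4.** *For every sufficiently large $m$, there is a separating array with $M=27^{m+1}$.*

Call a wiring *normalized* if $\sigma_0(y)=y$ and $\sigma_y(0)=1$ for all $y\neq0$. There are $((N-1)!)^N$ normalized wirings.

**Theorem 4.5.** *For a separating array and a normalized wiring, the coherent closure of the Jordan scheme $I,C,R_0,R_1,R_2$ is the full matrix algebra $\mathbb R^{\Omega\times\Omega}$.*

The number five is optimal. A Jordan scheme with at most four classes spans the symmetric part of a coherent algebra (Muzychuk et al., 2019, Theorem 3.1). If its closure were the full algebra, it would span all symmetric matrices. This is impossible on three or more points.

## 5 Expressivity

### 5.1 Two Heads and 2-FWL

We first record the ceiling, which follows from a standard argument.

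**Proposition 5.1.** *If 2-FWL does not distinguish two graphs, then every PST, with any number of heads, gives them the same multiset of node outputs.*

Two heads reach this ceiling with one layer per round. Take $Z=I+D-A$, and start (1) from the *spectral coloring*
$$c_0(i,j)=\big((Z^k)_{ij}\big)_{0\le k<n}.\tag{3}$$
It refines the initial coloring of 2-FWL.

**Proposition 5.2.** *For every $n$ and $T\ge0$, there is a PST with $Z=I+D-A$, two heads, $d=2$ and $T+1$ layers with the following properties on all $n$-node graphs. The output of node $i$ is an injective function of $\{\!\{c_T(i,j)\mid j\}\!\}$. The sum of the node outputs determines the histogram of $c_T$.*

For each $n$, a sufficiently deep two-head PST therefore separates exactly the pairs of $n$-node graphs that 2-FWL separates.

### 5.2 One Head versus Two

**Theorem 5.3.** *Fix a separating array. The graphs $\mathcal G_\sigma$ with normalized $\sigma$ form a family of $((N-1)!)^N=n^{(1/8-o(1))n}$ pairwise non-isomorphic graphs, with the following properties.*

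1. *Every head-separated encoder, including one-head PST of any depth and width, gives the same output to all nodes of all graphs in the family.*
2. *A single PST with $Z=I+D-A$, two heads, $d=2$, five layers and max pooling distinguishes each $\mathcal G_\sigma$ from every $n$-node graph not isomorphic to it. Its node outputs on $\mathcal G_\sigma$ take $n/2$ values, one for each automorphism orbit.*

On this family, the first encoder learns nothing about which graph or node it is given. The second learns everything that a permutation-equivariant model can.

## 6 Related Work

**Expressivity of Spectral and Equivariant Networks.** Zhang et al. (2024) place spectral invariant networks strictly below 2-FWL, and Gai et al. (2025) characterize them by homomorphism counts. In both works the coordinates are fixed. Hordan et al. (2025) gain expressivity by updating eigenvectors, and give a pair of eigendecompositions that their model still confuses. Levy et al. (2023) observe experimentally that extra vector channels improve EGNN. Our lower bound allows moving coordinates and any number of channels, and it holds on graphs that 2-FWL identifies. Proposition 5.2 adapts the idea of Maron et al. (2019) of encoding a 2-FWL round in a matrix product.

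**Jordan Schemes.** These objects go back to Shah (1959). Cameron (2003) asked whether all of them are symmetrizations of coherent configurations. Klin et al. (2019) and Muzychuk et al. (2019) found counterexamples, called *proper* Jordan schemes, and theirs is the closest earlier work. Their block construction builds on the strongly regular graphs of Wallis (1971) and Fon-Der-Flaass (2002). Suda (2026) gives further proper schemes with five classes and certifies properness through a commutator. We know of no earlier nontrivial Jordan scheme whose coherent closure is the full matrix algebra.

In Theorem 4.4, replacing a many-valued column by a small array is a standard operation (Hedayat et al., 1999). Our contribution there is the sparse random relabeling and the analysis of its twist.

## 7 An Explicit Example

Theorem 4.4 is asymptotic, but a strict separation already occurs on 90 nodes. We double two schemes of order 45, of the kind studied by Klin et al. (2019). Take $B=\mathbb Z_3^2$ with columns
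$$\ell_1=u_1,\qquad\ell_2=u_2,\qquad\ell_3=u_2+u_1,\qquad\ell_4=u_2-u_1.$$

**Proposition 7.1.** *Let $\sigma$ be normalized, and let $\sigma'$ satisfy $\sigma'_x(x+1\bmod5)=1$ for all $x$. No head-separated encoder distinguishes the 90-node graphs $\mathcal G_\sigma$ and $\mathcal G_{\sigma'}$. A three-layer PST with two heads and $Z=I+D-A$ does, and so does 2-FWL.*

## 8 Conclusion

Point sets converted from graphs can be read up to the level of 2-FWL by a PST with two heads and two channels. With one head, PST can fail completely on superexponentially many graphs that two heads identify in five layers. The cause is that symmetrized and ordinary Weisfeiler–Leman refinement can be maximally far apart.

## 9 Limitations

The lower bound concerns Definition 3.1. It does not cover heads whose vector outputs are mixed, or a skip connection that bypasses a value projection. In particular, it does not cover the variant in Appendix A of Wang et al., and it says nothing about their implementation or experiments. Our positive results do not bound MLP size or numerical precision. The threshold for $m$ in Theorem 4.4 is very large, and we have not optimized it.

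## A Proof

### A.1 Proof of Theorem 3.2

Call $X$ and $X'$ *matched* if $X=\sum_a x_aE_a$ and $X'=\sum_a x_aE_a'$ with the same coefficients. Matched matrices are symmetric and have the same trace. The parameters agree, so matching is preserved by linear combinations and by $X\circ Y=XY+YX$. It is therefore preserved by polynomials in one matrix, and by
$$YXY=\tfrac12\big(Y\circ(Y\circ X)-Y^2\circ X\big).\tag{4}$$

Every row sum of $E_a$ is a diagonal entry of $E_a^2$, so it equals $p_{aa}^0/2$. The same holds for $E_a'$. Both graphs are thus regular of the same degree, and $Z,Z'$ are matched. Their powers have equal traces, so their spectra agree.

We prove two statements by induction over the steps:

1. All nodes of both graphs have the same scalar state $s$.
2. For any two channels $a,b$ of one stream, the matrices $\Gamma^{ab}$ of the two graphs are matched.

Both hold initially, because the spectra agree and $\Gamma^{ab}$ is a polynomial in $Z$.

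Suppose they hold before a step. Then $z_{ij}$ depends only on the class of $(i,j)$, in the same way for both graphs. Every row contains each class the same number of times, so statement 1 is preserved.

For stream $k$, the matrices $Y=(a_k(z_{ij}))_{ij}$ of the two graphs are matched, and hence symmetric. The matrix $W=W_k(s)$ is the same at all nodes. The new Gram matrices are
$$\Gamma^{ab}\leftarrow\sum_{a',b'}W_{a'a}W_{b'b}\;Y\,\Gamma^{a'b'}Y,$$
which are matched by (4). ∎

### A.2 Proof of Proposition 4.2

Let $\omega=e^{2\pi\mathrm i/3}$. The $M$ vectors $1,\omega^{\ell_t},\omega^{-\ell_t}\in\mathbb C^B$ are pairwise orthogonal and have equal norms. The square matrix with these columns therefore has orthogonal rows. If $u\ne v$ agree in $e$ columns of the array, this gives $1+2e-(N-e)=0$, so
$$e=(N-1)/3.\tag{5}$$

Put $\nu=NM/3$ and $\mu=M(N-1)/9$. We compute $R_aR_b$ by counting middle points.

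If the endpoints lie in different blocks $x,y$, the middle point lies in one of the $N-1$ other blocks $z$. Its values in the distinct columns $\sigma_z(x)$ and $\sigma_z(y)$ are prescribed. Each block contributes $M/9$, so the entry is $\mu$.

If the endpoints are $(x,u)$ and $(x,v)$, block $y\neq x$ contributes $M/3$ when $\ell_{\sigma_x(y)}(u)-\ell_{\sigma_x(y)}(v)=a-b$, and $0$ otherwise. The entry is
$$\tfrac M3\,\#\{t:\ell_t(u)-\ell_t(v)=a-b\}.$$

These two counts prove (2). Together with (5), they give
$$R_a^2=\nu I+\mu(J-I),\qquad R_a\circ R_b=\tfrac{M^2}9C+2\mu(J-I-C)\quad(a\ne b).\tag{6}$$
Finally, $C^2=(M-1)I+(M-2)C$. Each column is uniform, so $CR_a=R_aC=\frac M3(J-I-C)-R_a$. All coefficients depend only on $N$. ∎

### A.3 Proof of Theorem 4.4

**Step 1: a small array.** Let $\mathbb F=\mathbb F_{27}$. Let $\operatorname{Tr}:\mathbb F\to\mathbb Z_3$ be the trace and $\eta$ the quadratic character, with $\eta(0)=0$. Note that $\eta(-1)=-1$.

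Take the 13 functions $z\mapsto\operatorname{Tr}(az)$, where $a$ is a nonzero square. They are pairwise linearly independent over $\mathbb Z_3$, so they form an array. Multiplication by a nonzero square permutes them, and $\chi$ is odd. The twist at $(z,w)$ is therefore $\kappa\,\eta(z-w)$ for an integer $\kappa$. By (5), $\kappa$ is a sum of $13-4=9$ signs, so $|\kappa|\ge1$.

**Step 2: a large array.** Let $L=27^m$. Fix an array on $\mathbb F^m$ by choosing one functional from each pair $\pm\lambda$ of nonzero $\mathbb Z_3$-linear functionals. It has $(L-1)/2$ columns, so its twist $K_0$ has entries of absolute value less than $L/2$.

Choose a permutation $\tau_c$ of $\mathbb F$ for each $c\in\mathbb F^m$. On $B=\mathbb F^m\times\mathbb F$, take the fixed columns applied to the first coordinate, together with
$$(u,b)\mapsto\operatorname{Tr}\big(a\,\tau_c(b+c\cdot u)\big),\qquad c\in\mathbb F^m,\quad a\text{ a nonzero square}.$$
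There are $(L-1)/2+13L=(27L-1)/2$ columns. For uniform $(u,b)$, the variables $u$ and $b+c\cdot u$, for $c\in\mathbb F^m$, are uniform and pairwise independent. Columns with the same $c$ are handled by Step 1. We thus have an array, and its twist is
$$K\big((u,b),(u',b')\big)=K_0(u,u')+\kappa\sum_c\eta\big(\tau_c(b+c\cdot u)-\tau_c(b'+c\cdot u')\big).$$

If every $\tau_c$ is the identity, the sum over $c$ equals $L\,\eta(b-b')$ when $u=u'$, and $0$ otherwise. Now suppose that
$$\text{at most }L/8\text{ of the }\tau_c\text{ differ from the identity.}\tag{7}$$
The sum then changes by at most $L/4$. If $u=u'$ and $b\ne b'$, we get $|K|\ge\frac34|\kappa|L$. If $u\ne u'$, we get $|K|<\frac12L+\frac14|\kappa|L\le\frac34|\kappa|L$.

Under (7), the row multiset of $p=(u,b)$ therefore determines the multiset $\operatorname{sig}(p)$ of the 26 numbers
$$k_p(g)=\sum_c\eta\big(\tau_c(z_c)-\tau_c(z_c+g)\big),\qquad g\in\mathbb F\setminus\{0\},\quad z_c=b+c\cdot u.$$
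It suffices to satisfy (7) and make all these signatures distinct.

**Step 3: random permutations.** Independently declare each $c$ *free* with probability $1/10$. Choose $\tau_c$ uniformly if $c$ is free, and let it be the identity otherwise. Condition (7) holds with probability $1-o(1)$.

Fix distinct points $p=(u,b)$ and $\tilde p=(\tilde u,\tilde b)$, and put $\tilde z_c=\tilde b+c\cdot\tilde u$. There is $\theta\ne0$ with $\tilde z_c-z_c=\theta$ for at least $L/27$ values of $c$. Indeed, take $\theta=\tilde b-b$ if $u=\tilde u$, and $\theta=1$ otherwise.

Fix ten distinct elements $g_1,g_1',\dots,g_5,g_5'$ of $\mathbb F\setminus\{0,\theta\}$. Call $c$ *active* if it is free, $\tilde z_c-z_c=\theta$, and for $i=1,\dots,5$,
$$
\begin{aligned}
\eta\big(\tau_c(z_c)-\tau_c(z_c+g_i)\big)&=-\eta\big(\tau_c(z_c)-\tau_c(z_c+g_i')\big),\\
\eta\big(\tau_c(\tilde z_c)-\tau_c(z_c+g_i)\big)&=\phantom{-}\eta\big(\tau_c(\tilde z_c)-\tau_c(z_c+g_i')\big).
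\end{aligned}
$$

These conditions can be met. Set $\tau_c(z_c)=0$ and $\tau_c(\tilde z_c)=1$. We use the standard identities $\sum_y\eta(y)=0$ and $\sum_y\eta(y)\eta(y-1)=-1$. For signs $e_1,e_2$, they show that the number of $y\notin\{0,1\}$ with $(\eta(-y),\eta(1-y))=(e_1,e_2)$ is
$$(25+e_1-e_2-e_1e_2)/4\ \ge\ 6.$$
We can thus send the five elements $z_c+g_i$ to the class $(1,1)$ and the five elements $z_c+g_i'$ to the class $(-1,1)$.

Each $c$ with $\tilde z_c-z_c=\theta$ is therefore active independently with probability at least $\gamma=1/(10\cdot27!)$. By the Chernoff bound, the number $q$ of active indices is at least $\gamma L/54$, except with probability $e^{-\Omega(L)}$.

**Step 4: anti-concentration.** For active $c$ and $i\le5$, exchange the values of $\tau_c$ at $z_c+g_i$ and $z_c+g_i'$. This exchange has three properties:

- It preserves probability and keeps $c$ active.
- It leaves the function $w\mapsto\eta(\tau_c(\tilde z_c)-\tau_c(w))$ unchanged, and hence also $\operatorname{sig}(\tilde p)$.
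- It negates the $c$-th term of $k_p(g_i)$ and leaves $k_p(g_j)$ unchanged for $j\ne i$.

The $5q$ exchanges act on disjoint positions. Condition on the free set and on all permutations up to these exchanges. Then $\operatorname{sig}(\tilde p)$ is fixed. The variables $k_p(g_1),\dots,k_p(g_5)$ are independent, and each is a constant plus a sum of $q$ independent uniform signs. Each takes any given value with probability at most $q^{-1/2}$.

Equal signatures require all five variables to lie in $\operatorname{sig}(\tilde p)$. This has conditional probability at most $(26/\sqrt q)^5$. Therefore
$$\Pr[\operatorname{sig}(p)=\operatorname{sig}(\tilde p)]=O(L^{-5/2}),$$
with an absolute implied constant. There are fewer than $(27L)^2$ pairs of points, so the array is separating with probability $1-o(1)$. ∎

### A.4 Proof of Theorem 4.5

The next lemma applies to both the five-class scheme and the doubled scheme. We write points as $(x,u,\varepsilon)$, with $\varepsilon=0$ in the five-class case.

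**Lemma A.1.** *Fix a separating array and consider normalized wirings. Suppose that $c_0(i,j)$ determines the class of $(i,j)$ by a rule independent of the wiring.*

1. *For every $i$, the map $j\mapsto c_3(i,j)$ is injective.*
2. *If a bijection between the schemes of $\sigma$ and $\sigma'$ preserves $c_0$, then $\sigma=\sigma'$, and the bijection is $(x,u,\varepsilon)\mapsto(x,u,\varepsilon+e)$ for a constant $e$.*

*Proof.* Let $i=(x,u,\varepsilon)$ and $j=(y,v,\varepsilon')$. The class of $(i,j)$ tells whether $x=y$ and whether $\varepsilon=\varepsilon'$.

The color $c_1(i,j)$ determines the $(i,j)$ entry of every product of two classes. By (2), it determines $K(u,v)$ whenever $x=y$ and $\varepsilon=\varepsilon'$.

For any $i,j$, the color $c_2(i,j)$ determines $\{\!\{c_1(i,k)\mid k\}\!\}$. Restricting to $k=(x,w,\varepsilon)$ gives $\{\!\{K(u,w)\mid w\}\!\}$, which determines $u$. Since $K$ is skew-symmetric, $\{\!\{c_1(k,j)\mid k\}\!\}$ determines $v$ in the same way.

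Now let $x\ne y$. The color $c_3(i,j)$ contains the pairs $(c_2(i,k),c_2(k,j))$ for $k=(x,w,\varepsilon)$. These reveal the function
$$w\mapsto\ell_{\sigma_x(y)}(w)+\ell_{\sigma_y(x)}(v).$$
Distinct columns do not differ by a constant, so $\sigma_x(y)$ is determined. For fixed $i$, the color $c_3(i,j)$ thus determines $y$, $v$ and $\varepsilon'$. This proves part 1.

None of these rules depends on the wiring. A bijection preserving $c_0$ preserves every $c_t$. It therefore has the form $(x,u,\varepsilon)\mapsto(\pi(x),u,\varepsilon+e)$, where $\pi$ permutes the blocks and $\sigma'_{\pi(x)}(\pi(y))=\sigma_x(y)$.

In a normalized wiring, $0$ is the only $y$ with $\sigma_x(y)=1$ for all $x\ne y$. Hence $\pi(0)=0$. For $y\ne0$ we get $\pi(y)=\sigma_0'(\pi(y))=\sigma_0(y)=y$. So $\pi$ is the identity and $\sigma=\sigma'$. ∎

**Lemma A.2.** *Consider two pair-colored sets, possibly equal, with points $i$ and $i'$. Suppose that $j\mapsto c_3(i,j)$ is injective and $\{\!\{c_4(i,j)\mid j\}\!\}=\{\!\{c_4(i',j')\mid j'\}\!\}$. Then some bijection preserving $c_0$ sends $i$ to $i'$.*

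*Proof.* The two row multisets of $c_3$ agree and have no repetitions. Define a bijection $\phi$ by $c_3(i',\phi(j))=c_3(i,j)$. It satisfies $c_4(i',\phi(j))=c_4(i,j)$. In the multisets inside these two colors, the first components are distinct, so $c_3(\phi(k),\phi(j))=c_3(k,j)$ for all $k$. Thus $\phi$ preserves $c_0$. All initial colorings in this paper recognize the diagonal, so $\phi(i)=i'$. ∎

To prove Theorem 4.5, let $c_0$ be the coloring by the five classes. By the two lemmas, distinct points have distinct row multisets of $c_4$, and hence distinct colors $c_5(i,i)$. The coherent closure contains every diagonal matrix unit $e_ie_i^T$. It then contains every matrix unit $e_ie_i^TJe_je_j^T$. ∎

### A.5 Proof of Propositions 5.1 and 5.2

**Proposition 5.1.** We use the following classical fact (Weisfeiler, 1976). If 2-FWL does not distinguish two graphs, their stable color classes span coherent algebras. The linear map matching equal colors preserves $I$, $J$, $A$, products, transposes and traces. It also preserves entrywise functions, since these act class by class.

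The two matrices $Z$ correspond under this map, so they are cospectral and the initial $\Gamma^{ab}$ correspond. Store each scalar channel as a diagonal matrix $\Sigma$. The features of $i$ and $j$ are then entries of $\Sigma J$ and $J\Sigma$.

The mixer computes entrywise functions of diagonal entries. It also replaces $\Gamma^{ab}$ by sums of Gram matrices multiplied on both sides by diagonal matrices of the algebra. The attention matrix $Y_a$ of channel $a$ is an entrywise function of matrices in the algebra. The attention step sends $\Gamma^{ab}$ to $Y_a\Gamma^{ab}Y_b^T$, and $\Sigma$ to $I\odot(Y_a\Sigma J)$.

All these operations preserve the correspondence. Matching diagonal classes have equal sizes, so the multisets of node outputs agree. ∎

**Proposition 5.2.** Here $Z$ is positive definite, so $UU^T=I$. Let $X_t=V^1(V^2)^T$ after $t$ layers. We prove the following claim by induction on $t$.

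*For every $\epsilon>0$, some $t$-layer network has these properties simultaneously on all $n$-node graphs: $X_t$ is entrywise within $\epsilon$ of $I$, and the number $(X_t)_{ij}$ determines $c_t(i,j)$.*

For $t=0$, only finitely many colors (3) occur. Choose a polynomial $p$ of degree less than $n$ whose coefficient vector is orthogonal to no difference of distinct colors. Set $f_1=1$ and $f_2=1+\delta p$. Then $X_0=I+\delta p(Z)$ has both properties for small $\delta>0$.

For the step, number the colors of $c_t$ from $0$ to $m-1$. Put $b=n^2+1$ and
$$P_{ij}=b^{\,c_t(i,j)},\qquad Q_{ij}=b^{\,m\,c_t(i,j)}.$$
The entry $(P+Q)_{ij}$ determines $c_t(i,j)$. The base-$b$ digits of $(PQ)_{ij}$ give the multiset in (1). Each entry of
$$X^*=(I+\delta P)(I+\delta Q)=I+\delta(P+Q)+\delta^2PQ$$
is thus a polynomial in $\delta$ depending only on $c_{t+1}(i,j)$, and distinct colors give distinct polynomials.

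Choose $\delta>0$ so that their values are distinct and $X^*$ is within $\epsilon/2$ of $I$. Let $g$ be the least gap between these values. By induction, choose the first $t$ layers with $X_t$ so close to $I$ that $(I+\delta P)X_t(I+\delta Q)$ is within $\min(\epsilon/2,g/3)$ of $X^*$. This product has both required properties.

One layer computes it. Set $W_3=0$, $W_4=W_q^v=I_2$, $W_q^s=0$ and $W_k^v=J_2-I_2$. The attention MLP receives $((X_t)_{ij},(X_t)_{ji})$. These inputs take finitely many values and determine $c_t(i,j)$ and $c_t(j,i)$. The MLP can therefore output the two attention matrices $I+\delta P$ and $(I+\delta Q)^T$. Applying them to $V^1$ and $V^2$ proves the claim.

In layer $T+1$, set $s_j'=(1,1)$ and let both heads equal $b^{\,c_T(i,j)}$. Both output coordinates at node $i$ are $\sum_jb^{\,c_T(i,j)}$. The digits of this number give the row multiset, and the digits of its sum over $i$ give the histogram. ∎

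### A.6 Proof of Theorem 5.3

**Lemma A.3.** *For any array and wiring, the spectral color (3) of a node pair of $\mathcal G_\sigma$ determines its class in the doubled scheme. The rule depends only on $N$.*

*Proof.* Let $P_+=J_2/2$ and $P_-=I_2-P_+$. Then
$$A=(2R_0+R_1)\otimes P_++R_1\otimes P_-.$$
On vectors constant on blocks, each $R_a$ acts as $\frac M3(J_{N+1}-I_{N+1})$. On the orthogonal complement, $J=0$ and $C=-I$. There (6) gives $R_1^2=\frac{M^2}9I$ and $(2R_0+R_1)^2=\frac{M^2}3I$. Hence
$$\operatorname{spec}(2R_0+R_1)\subseteq M\cdot\{N,-1,\pm1/\sqrt3\},\qquad\operatorname{spec}(R_1)\subseteq M\cdot\{N/3,\pm1/3\}.$$
These sets are disjoint, so $I\otimes P_+$ and $I\otimes P_-$ are polynomials in $A$. So are
$$I\otimes J_2,\qquad(2R_0+R_1)\otimes J_2,\qquad(2R_0+R_1)^2\otimes J_2,\qquad R_1^2\otimes P_-.$$
The graph is regular of degree $NM$. Each of these four matrices is thus a polynomial in $Z$ of degree at most $6$, with coefficients depending only on $N$. The spectral color determines their entries.

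The first matrix recognizes the class $I$ on $\Omega$, and the second recognizes $R_0$ and $R_1$. By (6), the third equals $5\mu+2M^2/9$ on $C$ and $9\mu$ on $R_2$. These values differ because $M\ne2N-2$. All entries of $R_1^2$ are positive, so the sign of the fourth matrix tells whether $\varepsilon=\varepsilon'$. ∎

We now prove the theorem. Part 1 follows from Theorem 3.2 applied to the doubled schemes.

By Lemma A.3, Lemma A.1 applies to the spectral coloring. A bijection preserves this coloring exactly when it is a graph isomorphism. The graphs in the family are therefore pairwise non-isomorphic. The only nontrivial automorphism of each is the flip $\varepsilon\mapsto\varepsilon+1$, so each has $n/2$ orbits. Since $n=(2N+1)(2N+2)$,
$$\log\big((N-1)!\big)^N=(1-o(1))N^2\log N=\big(\tfrac18-o(1)\big)\,n\log n.$$

Take the network of Proposition 5.2 with $T=4$. Suppose that node $i$ of $\mathcal G_\sigma$ has the same output as node $i'$ of an $n$-node graph $\mathcal G'$. By Lemmas A.1 and A.2, an isomorphism $\mathcal G_\sigma\to\mathcal G'$ sends $i$ to $i'$.

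Taking $\mathcal G'=\mathcal G_\sigma$ shows that the node outputs separate the orbits. For general $\mathcal G'$, recall that the two output coordinates of each node are equal. Equal max-pooled outputs then force such a pair $i,i'$ to exist, so $\mathcal G'\simeq\mathcal G_\sigma$. ∎

### A.7 Proof of Proposition 7.1

The negative statement follows from Theorem 3.2.

For the positive statement, put $w=u-v$. The twist $K(u,v)$ is $\chi(w_1)$ if $w_1\ne0$, and $3\chi(w_2)$ if $w_1=0$. Thus $|K(u,v)|=3$ exactly when $u\ne v$ and $u_1=v_1$.

Start from the spectral coloring, and let $i=(x,u,\varepsilon)$. By Lemma A.3 and (2), $c_1(i,k)$ tells whether $k$ is one of the three nodes $(x,u',\varepsilon)$ with $u'_1=u_1$. For $j$ in a block $y\ne x$, the color $c_2(i,j)$ tells whether these three nodes all form the same class with $j$. Only $\ell_1$ is constant on them, so this happens exactly when $\sigma_x(y)=1$. Symmetrically, $c_2(i,j)$ tells whether $\sigma_y(x)=1$.

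In the normalized wiring, both conditions hold for blocks $0$ and $1$. In $\sigma'$, they never hold together. The histograms of $c_2$ therefore differ. Proposition 5.2 with $T=2$ gives the three-layer network, and Proposition 5.1 then shows that 2-FWL distinguishes the graphs. ∎
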